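# Coloring Fast with Broadcasts at Nearly Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized distributed algorithm that $(\Delta+1)$-colors an $n$-node graph in $O(\log^* n)$ rounds whenever $\Delta\ge\log^{1+1/\log^* n}n$, with each node broadcasting a single $O(\log n)$-bit message per round. The broadcast algorithm of Flin, Ghaffari, Halldórsson, Kuhn and Nolin needs $\Delta=\Omega(\log^3 n)$ for this running time. Even with unbounded messages, the best known threshold was $\log^{2+\delta}n$.

The algorithm also solves degree+1 list coloring in $O(\log^* n)$ rounds, provided that colors have $O(\log n)$ bits and every list has at least $\log^{1+1/\log^* n}n$ colors. Together with known routines for low degrees, it solves degree+1 list coloring on all graphs in $\mathrm{poly}(\log\log n)$ broadcast rounds. This was open even for lists of size $\Delta+1$. Local computation is unrestricted throughout.

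## 1 Introduction

**Coloring and list coloring.** In *degree+1 list coloring*, each node $v$ of a graph holds a list $L(v)$ with more colors than $v$ has neighbors. Each node must pick a color from its list so that adjacent nodes pick different colors. Giving every node the list $\{1,\dots,\Delta+1\}$, where $\Delta$ bounds the maximum degree, yields *$(\Delta+1)$-coloring*.

**Distributed models.** The graph is also the communication network, and its $n$ nodes work in synchronous rounds. In LOCAL, messages are unbounded. In CONGEST, a node sends a separate $O(\log n)$-bit message to each neighbor. In broadcast CONGEST (BCONGEST), it sends one $O(\log n)$-bit message that all its neighbors receive. None of these models charges for local computation.

**Distributed coloring.** Flin, Ghaffari, Halldórsson, Kuhn and Nolin [FGH+23] showed that $(\Delta+1)$-coloring takes $O(\log^3\log n)$ rounds of BCONGEST, and $O(\log^* n)$ rounds if $\Delta=\Omega(\log^3 n)$. In LOCAL, $O(\log^* n)$ rounds suffice when $\Delta\ge\log^{2+\delta}n$ for a constant $\delta>0$ [HKNT22]. If $O(\Delta)$ colors are allowed, they suffice already for $\Delta\ge\log^{1+1/\log^* n}n$ [SW10]. This leaves the following question.

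> *Can $\Delta+1$ colors be reached in $O(\log^* n)$ rounds at the same degrees as $O(\Delta)$ colors, and can this be done with broadcasts?*

### 1.1 Our Results

The answer to both parts is yes, and it extends to lists.

**Theorem 1.** *Let $P\ge\log n\cdot(\log\log n)^{20}$. Let $G$ be a graph with at most $n$ nodes, in which each node $v$ knows $n$, $P$ and a list of at least $\max\{\deg(v)+1,P\}$ colors of $O(\log n)$ bits each. There is a BCONGEST algorithm that, with high probability, colors $G$ from these lists in*
$$O\Big(\log^* n+\frac{\log\log n}{\log(P/\log n)}\Big)$$
*rounds.*

**Corollary 2.** *If $\Delta\ge\log^{1+1/\log^* n}n$, then $(\Delta+1)$-coloring takes $O(\log^* n)$ rounds of BCONGEST with high probability. If $\Delta\ge\log n\cdot(\log\log n)^{20}$, it takes $O(\log\log n/\log\log\log n)$ rounds.*

The table compares the conditions under which $O(\log^* n)$ rounds are known to suffice.

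| | Model | $(\Delta+1)$-coloring | Degree+1 list coloring |
|---|---|---|---|
| [FGH+23] | BCONGEST | $\Delta=\Omega(\log^3 n)$ | not covered |
| [HKNT22] | LOCAL | $\Delta\ge\log^{2+\delta}n$ | all degrees $\ge\log^7 n$ |
| This paper | BCONGEST | $\Delta\ge\log^{1+1/\log^* n}n$ | all list sizes $\ge\log^{1+1/\log^* n}n$ |

Nodes with shorter lists can be left to known low-degree algorithms.

**Corollary 3.** *On every graph, degree+1 list coloring with $O(\log n)$-bit colors takes $\mathrm{poly}(\log\log n)$ rounds of BCONGEST with high probability. If each list is an initial segment of the positive integers, it takes $O(\log^3\log n)$ rounds.*

Flin, Halldórsson and Nolin [FHN23] noted that no $\mathrm{poly}(\log\log n)$-round broadcast algorithm was known even for lists of size $\Delta+1$.

**Limitations.** For $\Delta$ below the range of Corollary 2, we do not improve the $O(\log^3\log n)$ bound. Our nodes use a fixed table of random strings, which they find by exhaustive local search. We therefore make no claim about the bounded-memory model also studied in [FGH+23].

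### 1.2 Technical Contributions

#### 1.2.1 Previous Algorithms & Challenges

The *slack* of a node is its number of available colors minus its number of uncolored neighbors. The procedure MultiTrial [SW10] quickly colors nodes whose slack is linear in their uncolored degree and at least some $\ell$ slightly above $\log n$. Fast algorithms create this situation by one random color trial, followed by a synchronized trial inside each dense cluster, or *almost-clique*.

The densest almost-cliques do not gain slack $\ell$. Both [HKNT22] and [FGH+23] postpone about $\ell$ nodes in each of them, with no edges between the postponed sets. A node may have $\ell$ external neighbors, so sampling yields such sets only up to size about $\Delta/\ell$. This requires $\Delta\ge\ell^2$.

> *Challenge 1: How can the densest almost-cliques be finished when their last uncolored nodes are adjacent to each other?*

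A node that expects slack $s$ misses it with probability about $e^{-\Theta(s)}$. For $s\ll\log n$, this is too large for a union bound.

> *Challenge 2: How can an algorithm that must succeed with high probability use sublogarithmic slack?*

Finally, [FGH+23] samples colors from sets that the neighbors already know. Private lists provide no such sets.

> *Challenge 3: How can nodes try many colors, and synchronize their tries, without describing their lists?*

#### 1.2.2 Our Algorithm

**Recoloring.** We postpone no nodes. A leftover uncolored node, or *hole*, takes the color of a colored *donor*, and the donor moves to another free color. Donation was introduced in [FHN24] to color non-adjacent postponed sets in cluster graphs of degree $\Omega(\log^{21}n)$. Here the holes of different almost-cliques compete with each other, and so do the donors. Each of our iterations divides two bounds by a factor $g=(P/\log n)^{\Omega(1)}$: the number of holes in an almost-clique, and the number of competitors of a hole.

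**Slack for many nodes at once.** It is enough that *many* potential donors have slack comparable to their competition. A peeling process assigns levels to the almost-cliques so that no competitor influences too many of these donors. We then prove concentration for their total slack. The same lemma supplies all the slack we need for arbitrary lists.

**Broadcasts.** By Newman's argument [New91], a node can name its whole random tape in $O(\log n)$ bits, and hence name a random subset of the color space. Related devices appear in [HN23, HNT22, FHN24]. By combining the random groups of [FGH+23] with random linear network coding [HMK+06], we let all nodes of an almost-clique hear each other in $O(1)$ rounds. Perfect hashing then numbers an approximate common palette without listing it.

### 1.3 Related Work

**Distributed $(\Delta+1)$-coloring.** The outline of our first four steps comes from [SW10, EPS15, HSS18, CLP20, HKNT22], which build on Reed's decomposition [Ree98]. For general $\Delta$, the best published randomized LOCAL bound that we know is $\tilde O(\log^{5/3}\log n)$ [CLP20, GG24]. It relies on shattering [BEPS16], whose analysis was repaired in [DGH+26]. Theorem 1 uses no shattering.

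**List coloring.** A decomposition for varying degrees was given in [AA20]. Degree+1 list coloring was solved in $\mathrm{poly}(\log\log n)$ rounds in LOCAL by [HKNT22] and in CONGEST by [HNT22]. We follow [HKNT22] in coloring sparse nodes before dense ones, and outliers before inliers. Our Lemmas 3.3 and 3.4 are counterparts of their slack bounds that work for much shorter lists.

### 1.4 Organization of the Paper

Section 2 collects the tools. Section 3 presents the algorithm and proves Theorem 1. The analyses of slack generation and recoloring follow in Sections 4 and 5. The appendices prove the tools.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $N(v)$ for the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$, $d(v)=|N(v)|$ and $p_v=|L(v)|$. Colors come from a known set $U$ of size $\mathrm{poly}(n)$, and nodes have unique $O(\log n)$-bit identifiers.

Given a proper partial coloring $\varphi$, the *palette* of $v$ is $\Psi(v)=L(v)\setminus\varphi(N(v))$. Its *slack* is $|\Psi(v)|$ minus its number of uncolored neighbors. We use both notions for colored nodes too. Slack is at least $p_v-d(v)\ge1$, and it does not decrease when $\varphi$ is extended. Nodes announce every change of color.

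**Parameters.** Let $g=\lfloor(P/\log n)^{1/20}\rfloor$, and let $J$ be the least integer with $g^J\ge g^2\log n$. Set
$$t_j=g^{J-j},\qquad \ell=t_1,\qquad D=g^{14}t_0 .$$
Since $g\ge\lfloor\log\log n\rfloor$ and $t_0<g^3\log n$, we have
$$\ell\ge g\log n,\qquad P\ge g^3D,\qquad J<3+\frac{\log\log n}{\log g}=o(g).\tag{1}$$

"With high probability" (w.h.p.) means with probability $1-n^{-c}$ for an arbitrarily large constant $c$. Let $B$ be an even integer close to $C\log n$, where the constant $C$ is large in terms of $c$. Hidden constants never depend on $g$. We assume that $n$ is large, so that $g$ exceeds any given constant. In particular, failure probability $\exp(-\Omega(\sqrt g\log n))$ is small enough.

### 2.1 Shared Tapes and Hashing

The *tape* of a node is the finite string of all its random bits. We describe the algorithm as if a tape had an $O(\log n)$-bit *reference*, which can be forwarded and lets its holder read the tape. Each random choice uses a fresh part of a tape. We ignore the negligible error from rounding probabilities.

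**Lemma 2.1.** *A list coloring algorithm that uses tape references and succeeds w.h.p. yields a BCONGEST algorithm with the same asymptotic round complexity that succeeds w.h.p.*

A *perfect hash* for a set of $b\ge1$ colors or identifiers is a map from the whole universe to $[b]$ that is bijective on the set.

**Fact 2.2** ([FK84]). *Every such set has a perfect hash that can be described in $O(b+\log\log n)$ bits.*

Indeed, a random map works with probability $b!/b^b\ge e^{-b}$. By a union bound, some fixed family of $O(e^b\,b\log n)$ maps serves all sets of size $b$.

### 2.2 Sparse-Dense Decomposition

Let $\bar N(v)$ consist of $N(v)$ and $p_v-d(v)$ dummy elements private to $v$. The Jaccard distance
$$\rho(u,v)=\frac{|\bar N(u)\triangle\bar N(v)|}{|\bar N(u)\cup\bar N(v)|}$$
satisfies the triangle inequality. Fix $\varepsilon=10^{-4}$.

**Lemma 2.3.** *In $O(1)$ rounds, w.h.p., the nodes can be partitioned into* sparse *nodes and* almost-cliques *such that:*

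1. *every node $v$ of an almost-clique $K$ has $|N(v)\cap K|\ge0.99\max\{|K|,p_v\}$;*
2. *every sparse node $v$ has fewer than $(1-\varepsilon)p_v$ neighbors $u$ with $\rho(u,v)\le\varepsilon$.*

*The nodes of each almost-clique learn its* leader, *the member with the smallest identifier.*

Nodes in almost-cliques are *dense*. If $k=|K|$, then any two nodes of $K$ have at least $0.98k$ common neighbors in $K$. Moreover, every $v\in K$ satisfies
$$0.99k\le p_v\le1.011k,\qquad |N(v)\setminus K|\le0.01p_v .\tag{2}$$

An *external neighbor* of $v\in K$ is a neighbor in another almost-clique. Let $e_v$ be their number, and let $a_v=|K\setminus N(v)|$. Define
$$\mathrm{diff}(u,v)=|L(u)\triangle L(v)|+|N(u)\triangle N(v)| .$$
For $u,v\in K$ and any partial coloring, the definitions give
$$|\Psi(u)\triangle\Psi(v)|\le\mathrm{diff}(u,v),\qquad e_u+a_u\le e_v+a_v+\mathrm{diff}(u,v).\tag{3}$$

**Lemma 2.4 (All-to-All Broadcast).** *Suppose each dense node holds an $O(\log n)$-bit message. In $O(1)$ rounds, w.h.p., each dense node learns all messages of its almost-clique.*

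We say that such messages are *published*.

### 2.3 Distributed Coloring with Slack

**Lemma 2.5 (MultiTrial).** *Let $\alpha>0$ be a constant. Let $H$ be a set of uncolored nodes such that every $v\in H$ satisfies*
$$|\Psi(v)|-|N(v)\cap H|\ge\max\{\ell,\ \alpha|N(v)\cap H|\}.$$
*Then the coloring can be extended to $H$ in $O(\log^* n+J)$ rounds, w.h.p.*

### 2.4 Concentration Inequalities

We use standard Chernoff bounds. In particular, a sum of independent variables in $[0,b]$ with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/(3b)}$. A binomial variable with mean at most $m$ reaches $r$ with probability at most $(em/r)^r$.

**Lemma 2.6.** *Let $X_1,X_2,\ldots\in[0,b]$ be a finite sequence revealed in order, and let $m_i$ be the expectation of $X_i$ given the past. For every $m>0$,*
$$\Pr\Big(\sum X_i\le m/4\ \text{ and }\ \sum m_i\ge m\Big)\le e^{-m/(3b)} .$$

*Proof.* By convexity, $\mathbb E[e^{-X_i/b}\mid\text{past}]\le e^{-0.6m_i/b}$. Hence $\exp\big(\sum(0.6m_i-X_i)/b\big)$ has expectation at most 1. Apply Markov's inequality. ∎

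## 3 Algorithm and Analysis

> **Algorithm 1.** Overview.
>
> 1. **Setting up.** Compute the decomposition. Split each almost-clique into inliers and outliers, and assign levels to the densest almost-cliques.
> 2. **Slack generation.** Run one random color trial. Let $s_v$ be the slack of $v$ right after it.
> 3. **Sparse nodes and outliers.** Color the sparse nodes with MultiTrial, and then the outliers.
> 4. **Synchronized color trial.** Run Algorithm 2 in every almost-clique. Then use MultiTrial on the uncolored nodes with $s_v\ge\ell$.
> 5. **Recoloring.** Color the remaining nodes by $J+1$ iterations of Algorithm 3.

Only colors assigned by Algorithm 2 are ever changed.

### 3.1 Step 1: Setting up

For an almost-clique $K$, let $K^-$ consist of its $\lceil|K|/2\rceil$ nodes with the shortest lists. Borrowing a word from [FHN24], we call $K$ a *cabal* if at least $|K|/3$ nodes $v\in K^-$ have $e_v+a_v\le t_0$. Let $V_0$ be the set of these nodes, over all cabals.

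**Definition 3.1 (Levels and inliers).** Do the following for $j=0,\dots,J-1$.

- Call a node of $V_j$ *$j$-heavy* if it has more than $t_{j+1}$ external neighbors in $V_j$.
- Give *level $j$* to every cabal with at least $P/g$ nodes that are $j$-heavy.
- Obtain $V_{j+1}$ from $V_j$ by deleting the $j$-heavy nodes and all nodes of cabals of level $j$.

The remaining cabals get level $J$. The *inliers* of a cabal $K$ of level $j$ are $I_K=K\cap V_j$. For any other almost-clique, $I_K=K^-$. The nodes of $K\setminus I_K$ are *outliers*.

**Lemma 3.2.** *Step 1 takes $O(J)$ rounds. Every node of $V_j$ has at most $t_j$ external neighbors in $V_j$. Every almost-clique satisfies $|I_K|\ge|K|/4$.*

*Proof.* Each value of $j$ costs $O(1)$ rounds by Lemma 2.4. The degree bound holds by construction. Before receiving its level, a cabal loses at most $JP/g$ of its nodes in $V_0$. This is $o(|K|)$ by (1) and (2). ∎

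### 3.2 Steps 2 and 3: Slack Generation, Sparse Nodes and Outliers

Let $\theta=1/100$. In Step 2, each node $v$ scans its list in increasing order and stops at each color with probability $\theta/p_v$. If it stops at $c$, it *tries* $c$. It adopts $c$ unless a neighbor $u$ with $p_u\ge p_v$ also tries $c$. The resulting coloring is proper.

A node tries a color with probability at most $\theta$. So, w.h.p., at most $0.02|K|$ nodes of each almost-clique $K$ get colored. Section 4 proves three further guarantees.

**Lemma 3.3.** *Let $H$ be the set of sparse nodes that are uncolored after Step 2. W.h.p., every $v\in H$ has $|\Psi(v)|-|N(v)\cap H|=\Omega(p_v)$.*

**Lemma 3.4.** *W.h.p., for every almost-clique $K$ and every $v\in K^-$,*
$$e_v+a_v+\frac1{|K|}\sum_{u\in K}\mathrm{diff}(u,v)=O(s_v+\log n).$$

**Lemma 3.5.** *W.h.p., every cabal of level $j$ has $\Omega(P/g)$ inliers $u$ that are uncolored after Step 2 and satisfy $s_u\ge t_j/g^2$.*

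By Lemma 3.3, MultiTrial applies to the sparse nodes. An outlier of $K$ has at least $(0.25-0.02-0.01)|K|$ uncolored inliers as neighbors. These do not take part in Step 3, so MultiTrial applies to the outliers as well.

After Step 3, the set $S_K$ of uncolored nodes in $K$ satisfies $S_K\subseteq I_K\subseteq K^-$ and $|S_K|\ge|K|/5$. Let $\Psi_0$ denote the palettes at this moment.

### 3.3 Step 4: Synchronized Color Trial

> **Algorithm 2.** Synchronized color trial in $K$. Random choices are read from the leader's tape.
>
> 1. Choose a uniform map $h:U\to K$. Each $u\in K$ computes $R_u=\Psi_0(u)\cap h^{-1}(u)$. It publishes $|R_u|$, a perfect hash for $R_u$ if this set is nonempty, and whether it is colored.
> 2. Let $R=\bigcup_uR_u$. Shift the ranges of the hashes so that they partition $[|R|]$. The *slot* $\tau(c)$ of a color $c$ is its value under the shifted hash of $h(c)$. It is undefined if $R_{h(c)}=\emptyset$.
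> 3. Let $M=\max\{|R|,|S_K|\}$, and choose a uniform injection $\pi:S_K\to[M]$.
> 4. Each $v\in S_K$ tries the smallest $c\in\Psi_0(v)$ with $\tau(c)=\pi(v)$, if there is one. It adopts $c$ if no neighbor tries $c$.

All nodes of $K$ know $\tau$, which is a bijection from $R$ to $[|R|]$. They need not know $R$. Define $\lambda_K=\ell+\min_{v\in K^-}s_v$.

**Lemma 3.6.** *W.h.p., Algorithm 2 takes $O(1)$ rounds and the following hold in every $K$.*

1. *Every $v\in K^-$ has $|R\triangle\Psi_0(v)|=O(s_v+\log n)$.*
2. *The colors adopted in $K$ are pairwise distinct, and all but $O(\lambda_K)$ nodes of $S_K$ adopt a color of $R$.*

*Proof.* Each $|R_u|$ is binomial with mean at most 2, so it is $O(\log n)$ w.h.p. Fact 2.2 and Lemma 2.4 give the running time.

A color $c$ lies in $R\triangle\Psi_0(v)$ exactly when it lies in $\Psi_0(h(c))\triangle\Psi_0(v)$. These events are independent over $c$. By (3), their expected number is at most $\frac1{|K|}\sum_u\mathrm{diff}(u,v)$. Lemma 3.4 and a Chernoff bound give part 1.

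Nodes of $K$ try distinct colors because their slots differ. Now fix $h$ and all tries outside $K$, which are independent of $\pi$. Call a slot *bad for $v$* if it exceeds $|R|$, or is the slot of a color in $R\triangle\Psi_0(v)$, or is the slot of a color tried by an external neighbor of $v$. If $\pi(v)$ is not bad for $v$, then $v$ adopts a color of $R$. The number $b_v$ of bad slots satisfies
$$b_v\le(M-|R|)+|R\triangle\Psi_0(v)|+e_v .$$

Let $z\in K^-$ minimize $s_z$. Its palette is larger than its uncolored degree, so $|S_K|\le|\Psi_0(z)|+a_z\le|R|+O(\lambda_K)$. With (3), part 1 and Lemma 3.4 for $z$, this gives $b_v\le O(\lambda_K)+2\,\mathrm{diff}(v,z)$. Since $M\ge|K|/5$, we obtain $\beta:=\sum_{v\in S_K}b_v/M=O(\lambda_K)$.

For $r\le M$ we have $M(M-1)\cdots(M-r+1)\ge(M/e)^r$. So $r$ given nodes all receive bad slots with probability at most $\prod_v(eb_v/M)$. Summing over all sets of $r$ nodes gives at most $(e\beta)^r/r!\le(e^2\beta/r)^r$. For $r$ a large multiple of $\lambda_K$, this is at most $2^{-\ell}$. ∎

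After the trial, an uncolored node $v\in K$ has $O(\lambda_K)+e_v=O(s_v+\ell)$ uncolored neighbors, and its slack is at least $s_v$. Hence MultiTrial applies to the uncolored nodes with $s_v\ge\ell$.

### 3.4 Step 5: Recoloring

From now on, uncolored nodes are called *holes*.

**Lemma 3.7.** *W.h.p., each almost-clique $K$ that has a hole after Step 4 is a cabal with $\lambda_K\le2\ell$ and at most $t_0$ holes. If $j$ is its level, it can select in $O(1)$ rounds a set $D_K\subseteq I_K$ of $D$* donors *such that:*

1. *every donor $u$ was colored by Algorithm 2 and has $s_u\ge t_j/g^2$;*
2. *for every hole $v\in K$, all but $O(\ell)$ donors have their color in $\Psi_0(v)$.*

*Proof.* A hole $v$ lies in $K^-$ and has $s_v<\ell$. Thus $\lambda_K\le2\ell$, and there are $O(\ell)\le t_0$ holes by Lemma 3.6. By Lemma 3.4 and (3), the average of $e_u+a_u$ over $K$ is $O(\ell)$. So it exceeds $t_0=g\ell$ for only $O(|K|/g)$ nodes, and $K$ is a cabal.

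The inliers given by Lemma 3.5 belong to $S_K$. Algorithm 2 colors all but $O(\ell)$ of them, which is at least $D$ nodes by (1). These nodes publish their identifiers, and the first $D$ are selected. Part 2 follows from the two parts of Lemma 3.6. ∎

**Lemma 3.8.** *Given these donors, all holes can be colored in $O(J)$ rounds, w.h.p., changing only the colors of donors.*

Section 5 proves this lemma.

### 3.5 Proof of Theorem 1

Steps 1 and 2 take $O(J)$ rounds. Steps 3 and 4 consist of Algorithm 2 and three calls to MultiTrial, whose hypotheses were checked above. They take $O(\log^* n+J)$ rounds. Step 5 completes the coloring in $O(J)$ rounds. By (1), $J=O(1+\log\log n/\log(P/\log n))$. A union bound covers all failure events, and Lemma 2.1 removes the tape references. ∎

Corollary 2 is the case $P=\Delta+1$, since $\log^{1/\log^* n}n\ge(\log\log n)^{20}$ for large $n$.

**Proof of Corollary 3.** Apply Theorem 1 with $P=\log^2n$ to the subgraph induced by the nodes with $p_v\ge P$. What remains is a degree+1 list instance of maximum degree below $\log^2n$.

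Such an instance can be solved w.h.p. in BCONGEST by known routines. Shattering [BEPS16, DGH+26] followed by [GK21] takes $O(\log^3\log n)$ rounds when all lists lie in $[\mathrm{poly}(\log n)]$. This is the case if the original lists were initial segments. For $O(\log n)$-bit colors, relabeling the colors through a network decomposition [GGR21, HKMT21] gives $\mathrm{poly}(\log\log n)$ rounds. That these list coloring routines run with broadcasts is recorded in [FGH+23, Section 1.3]. ∎

## 4 Slack Generation with Short Lists

### 4.1 Requests

For a set $Z$ of nodes, let $\nu(Z)=\sum_{z\in Z}1/p_z$.

**Definition 4.1.** A *request* consists of:

- a node $w$, its *owner*;
- a set $S\subseteq L(w)$ of *solo* colors;
- for each $c\in L(w)\setminus S$, a possibly empty set $Z_c$ of *partners*. These lie outside $N[w]$, have $c$ in their lists, and satisfy $\nu(Z_c)\le2$.

The request *uses* $c$ if $c\in S$ or $Z_c\ne\emptyset$. It is *met* if, in Step 2, $w$ adopts a solo color, or $w$ and a node of some $Z_c$ both adopt $c$. Its *weight* is $\big(|S|+\sum_c\nu(Z_c)\big)/p_w$, which is at most 2.

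**Lemma 4.2.** *Let $F$ be a family of requests of total weight $\mu$, and let $t\ge1$. Suppose that no node owns more than $t$ requests, and that all owners and partners have lists of size at least $|F|/t$. Then $\Omega(\mu)$ requests are met with probability $1-2e^{-\Omega(\mu/t)}$.*

*This remains true after conditioning on the tries of a set of nodes that are neither owners nor partners, provided that none of them tries a color used by $F$.*

*Proof.* Split each request into *terms*. A solo color $c$ gives the term $(c,\{w\})$ of weight $1/p_w$. A partner $z\in Z_c$ gives the term $(c,\{w,z\})$ of weight $1/(p_wp_z)$. A term is *lost* if one of its nodes tries a color smaller than $c$.

Let $\omega_y$ be the total weight of the terms containing the node $y$. As an owner, $y$ collects at most $2t$. As a partner, it collects at most $1/p_y$ per request, hence at most $t$. So $\omega_y\le3t$, and $\sum_y\omega_y\le2\mu$. Nodes try colors independently, each with probability at most $\theta$. By a Chernoff bound, the lost weight is at most $\mu/2$ with probability $1-e^{-\Omega(\mu/t)}$.

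Reveal the tries color by color, in increasing order. Given the past, each unconditioned node $y$ that has $c$ in its list and has not yet stopped tries $c$ independently with probability $\theta/p_y$. Say that a term of color $c$ *fires* if all its nodes try $c$ and:

- none of its nodes is kept from adopting $c$ by a neighbor;
- no other node of its partner set $Z_c$, if it has one, tries $c$;
- the other nodes that try $c$ own at most $t$ requests in total.

Condition on the nodes of the term trying $c$. They are non-adjacent, and the neighbors $u$ of a node $y$ with $p_u\ge p_y$ have total $\nu$-value at most 1. So the first condition fails with probability at most $2\theta$. The second also fails with probability at most $2\theta$. The quantity in the third has expectation at most $\theta t$, so that condition fails with probability at most $\theta$. Hence a term that is not lost fires with probability at least $\theta^2/2$ times its weight.

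Let $X_c$ count the terms of color $c$ that fire. Each request has at most one firing term, and it is met if it has one. The third condition gives $X_c\le3t$. If the lost weight is at most $\mu/2$, the conditional expectations of the $X_c$ sum to at least $\theta^2\mu/4$. Lemma 2.6 completes the proof. ∎

Met requests give slack. Fix a node $v$ and a set $X\subseteq L(v)$. Consider requests with distinct owners, whose owners and partners lie in $N(v)$ and whose solo colors avoid $L(v)\setminus X$. If $r$ of them are met, then
$$s_v\ge r/2-|X| .\tag{4}$$
Indeed, each of the $r$ owners has a color outside $L(v)\setminus X$ or shares its color with another neighbor of $v$. So if $v$ has $m$ colored neighbors, they use at most $m-r/2$ colors of $L(v)\setminus X$.

### 4.2 Sparse Nodes

Let $\kappa=(\varepsilon/12)^2$. The next claim says that sparse nodes cannot form a near-clique of $\nu$-value close to 1.

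**Claim 4.3.** *Let $T$ be a set of sparse nodes with $\nu(T\setminus N[u])\le\kappa$ for all $u\in T$. Then $\nu(T)\le1-2\kappa$.*

*Proof.* Suppose not. Let $w\in T$ have the shortest list, and put $p=p_w$. Then $\nu(T\cap N(w))\ge1-3\kappa-1/p\ge1-4\kappa$.

Let $T'$ be the set of $u\in T\cap N(w)$ with $p_u\le p/(1-\sqrt\kappa)$. Since $w$ has fewer than $p$ neighbors,
$$1-4\kappa\le\frac{|T'|}p+\Big(1-\frac{|T'|}p\Big)(1-\sqrt\kappa).$$
Therefore $|T'|\ge(1-4\sqrt\kappa)p\ge(1-\varepsilon)p$.

Lists in $T'$ have size at most $2p$, so each $u\in T'$ satisfies $|T'\setminus N[u]|\le2\kappa p$. It follows that $|N(u)\cap N(w)|\ge(1-5\sqrt\kappa)p$, and
$$\rho(u,w)\le\frac{p_u+p-2|N(u)\cap N(w)|}{p}\le12\sqrt\kappa=\varepsilon .$$
This contradicts part 2 of Lemma 2.3 for $w$. ∎

**Proof of Lemma 3.3.** Let $W$ be the set of sparse neighbors of $v$, and let $r=p_v-|W|$.

Suppose first that $r\ge\kappa p_v$. The node $v$ has fewer than $r$ dense neighbors, and w.h.p. at most $r/2$ of them try a color. Then $|\Psi(v)|-|N(v)\cap H|\ge r/2$.

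Suppose now that $|W|>(1-\kappa)p_v$. For $c\in L(v)$, define
$$W_c=\{w\in W:c\in L(w)\},\qquad T_c=\{w\in W_c:\nu(W_c\setminus N[w])\le\kappa\}.$$
Claim 4.3 gives $\nu(T_c)\le1-2\kappa$.

Give each $w\in W$ one request, with solo colors $L(w)\setminus L(v)$. For each $c$ with $w\in W_c\setminus T_c$, choose partners $Z_c\subseteq W_c\setminus N[w]$ with $\kappa\le\nu(Z_c)\le2$. The total weight is at least
$$\kappa\Big(|W|-\sum_{c\in L(v)}\nu(T_c)\Big)\ge\kappa^2p_v .$$
Lemma 4.2 applies with $t=p_v/P$, and its failure probability is $e^{-\Omega(P)}$. By (4), $s_v=\Omega(p_v)$. ∎

### 4.3 Dense Nodes

Fix an almost-clique $K$, and let $k=|K|$. For $v\in K^-$, define
$$Q_v=N(v)\cap K,\qquad \eta_v=\frac1k\sum_{u\in Q_v}|L(u)\setminus L(v)| .$$
By (2), $\nu(Q_v)\le2$. Let $X_v$ be the set of colors of $L(v)$ that appear in fewer than $k/3$ lists of $Q_v$.

The set $Q_v\setminus K^-$ has at least $0.48k$ nodes. Each such node $u$ has $p_u\ge p_v$, and so $|L(v)\setminus L(u)|\le|L(u)\setminus L(v)|$. Every color of $X_v$ is missing from at least $k/10$ of their lists. Hence
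$$|X_v|\le10\eta_v .\tag{5}$$

**Proof of Lemma 3.4.** Write $Q=Q_v$ and $\lambda=s_v+\log n$. We use three families of requests, each fixed before Step 2 and each with $\mu/t=\Omega(\min\{\mu,P\})$. For such a family, Lemma 4.2 and (4) give $\mu=O(\lambda+|X|)$ w.h.p. (If $\mu=O(\log n)$, this bound is trivial.)

*Lists inside $K$.* Give each $u\in Q$ a request with solo colors $L(u)\setminus L(v)$ and no partners. Taking $t=2$ and $X=\emptyset$, we get
$$\eta_v=O(\lambda).\tag{6}$$

*Neighbors with short lists.* Give each $w\in N(v)$ with $p_w\le k/10$ a request whose solo colors are those outside $L(v)\setminus X_v$. For any other color, the partners are all nodes of $Q\setminus N[w]$ that have it. There are at least $k/3-k/10\ge k/5$ of them, so each request has weight at least $1/6$. Take $t=\max\{1,|F|/P\}$ and $X=X_v$. By (5) and (6), there are $O(\lambda)$ such neighbors.

*The other neighbors.* For $w\in N(v)$, let $n_w=|Q\setminus N[w]|$. If $p_w>k/10$, give $w$ a request with solo colors $L(w)\setminus L(v)$. For any other color, the partners are again all nodes of $Q\setminus N[w]$ that have it.

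If at least half of $L(w)$ is solo, the weight is at least $1/2$. Otherwise, every $z\in Q$ satisfies
$$|L(w)\cap L(v)\cap L(z)|\ge p_w/2-|L(v)\setminus L(z)|\ge p_w/4-|L(z)\setminus L(v)|,$$
because $p_v-p_z\le0.021k\le p_w/4$. Divide by $p_wp_z$ and sum over $z\in Q\setminus N[w]$. In both cases, the weight is at least $n_w/(5k)-11\eta_v/k$.

With $t=11$ and $X=\emptyset$, this family has total weight $O(\lambda)$. Each neighbor with a short list has $n_w\le k$. Altogether,
$$\sum_{w\in N(v)}n_w=O(k\lambda).\tag{7}$$

*External degree.* An external neighbor $w$ with $p_w>3k$ has a request of weight at least $1/2$ in the last family, so there are $O(\lambda)$ of them. One with $p_w\le3k$ has at most $0.03k$ neighbors in $K$ by (2), so $n_w\ge0.96k$. By (7), $e_v=O(\lambda)$.

*Differences.* By double counting and (7),
$$\sum_{u\in Q}|N(v)\setminus N(u)|\le\sum_{w\in N(v)}(n_w+1)=O(k\lambda).$$
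From $d(v)-|N(v)\setminus N(u)|\le d(u)<p_u\le p_v+|L(u)\setminus L(v)|$, we see that each of $|L(v)\setminus L(u)|$ and $|N(u)\setminus N(v)|$ is at most
$$|L(u)\setminus L(v)|+|N(v)\setminus N(u)|+p_v-d(v).$$
Since $p_v-d(v)\le s_v$, it follows that $\sum_{u\in Q}\mathrm{diff}(u,v)=O(k\lambda)$.

Each node of $K\setminus N(v)$ lies in $N(u)\setminus N(v)$ for at least $0.98k$ nodes $u\in Q$. Hence $a_v=O(\lambda)$. These $a_v$ nodes contribute $O(k)$ each to $\sum_{u\in K}\mathrm{diff}(u,v)$, which completes the proof. ∎

### 4.4 Donors

**Proof of Lemma 3.5.** If $j=J$, then every node has $s_u\ge1\ge t_j/g^2$, and w.h.p. at least $k/5$ inliers are uncolored.

Let $j<J$. Fix a set $A$ of $\lceil P/g\rceil$ nodes of $K$ that are $j$-heavy, and reveal their tries. W.h.p., at least half of them try nothing. By (5) and (6), w.h.p. every $u\in A$ with $|X_u|>P/10$ has $s_u=\Omega(P)\ge t_0$. So we are done unless there is a set $A'\subseteq A$ of at least $|A|/4$ nodes $u$ that try nothing and have $|X_u|\le P/10$.

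For each $u\in A'$, choose $t_{j+1}$ external neighbors $w\in V_j$. For each pair $(u,w)$, create a request owned by $w$ that does not use the colors tried in $A$. Among the remaining colors, those outside $L(u)$ are solo. For each other one, the partners are all nodes of $Q_u\setminus(N[w]\cup A)$ that have it.

Every such request has weight at least $1/12$:

- If $p_w>3k$, at least $p_w-p_u-|A|\ge p_w/2$ colors are solo.
- Otherwise, $w$ has at most $0.03k$ neighbors in $K$. Then at least $p_w-|X_u|-|A|\ge p_w/2$ colors are solo or have at least $k/3-0.03k-|A|\ge k/5$ partners.

By Lemma 3.2, no node owns more than $t_j$ requests. Also $|F|=|A'|t_{j+1}\le Pt_j$. So the conditional form of Lemma 4.2 applies with $t=t_j$, and $\mu/t=\Omega(P/g^2)$. W.h.p., a constant fraction of all requests is met.

Each $u\in A'$ has exactly $t_{j+1}$ requests. Thus, for $\Omega(|A'|)$ nodes $u$, a constant fraction of these is met. By (4), those nodes have $s_u=\Omega(t_{j+1})\ge t_j/g^2$. ∎

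## 5 Recoloring in BCONGEST

Order the cabals by increasing level, breaking ties by the leader's identifier. We run iterations $i=0,\dots,J$ and maintain the following invariant at the start of iteration $i$.

> $(\mathrm I_i)$ Every cabal has at most $2t_i$ holes, and every hole is adjacent to at most $2t_i$ holes of earlier cabals.

Holes and donors lie in $V_0$, so they satisfy $e_v+a_v\le t_0$. With Lemma 3.7, this gives $(\mathrm I_0)$.

A donor is removed from $D_K$ once it is used. Thus $|D_K|\ge D-t_0$ at all times, and the donors in $D_K$ still hold their pairwise distinct colors from Algorithm 2.

Donors and holes use opposite priorities. A donor yields to later cabals, in which it has few competitors. A hole yields to earlier cabals, which start serving all their holes no later than its own cabal does.

> **Algorithm 3.** Iteration $i$ in a cabal $K$ of level $j$ that has holes.
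>
> **Parameters:** $x=\min\{3g^{i+1},B\}$ and $q=2g^6/D$.
>
> 1. **Activation.** If $j>i$, then $t_{i+1}$ holes of $K$ are declared *idle*, or all of them if there are fewer. The other holes are *active*.
> 2. **Proposals.** With probability $g^{-3}$, each donor $u$ *proposes* a uniform color of $\Psi(u)\setminus\{\varphi(u)\}$, if there is one. A proposal is *safe* if no neighbor in a later cabal proposes the same color. Donors publish their colors, their proposals, and whether these are safe.
>
>    For $Y\subseteq D_K$, let $\Phi(Y)$ be the set of current colors and proposals of $Y$. A donor is *usable after $Y$* if it has a safe proposal and neither its color nor its proposal lies in $\Phi(Y)$.
> 3. **Tickets.** Each active hole $v$ draws $x$ independent *tickets* from its tape. A ticket contains each color of $U$ independently with probability $q$. A donor $u\in D_K$ is *blocked for $v$* if:
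>    - (a) $\varphi(u)\notin L(v)$, or a neighbor of $v$ other than $u$ has color $\varphi(u)$; or
>    - (b) an external neighbor of $v$ proposes $\varphi(u)$; or
>    - (c) $\varphi(u)$ lies in a ticket of a neighbor of $v$ in an earlier cabal.
>
>    A ticket of $v$ is *clean* if it contains the color of no donor blocked for $v$. The hole publishes which of its tickets are clean.
> 4. **Matching.** All nodes of $K$ simulate the following procedure. Start with $Y=\emptyset$ and take the active holes in order of identifier. If some donor that is usable after $Y$ has its color in a clean ticket of the current hole, match the first such donor to that hole and add it to $Y$.
> 5. **Exchange.** Each matched hole takes its donor's color. The donor takes its proposed color and leaves $D_K$.

Tickets are communicated by tape references, and the report on clean tickets has at most $B$ bits. By Lemma 2.4, an iteration takes $O(1)$ rounds.

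**Lemma 5.1.** *The exchange preserves a proper list coloring.*

*Proof.* A donor's new color lies in its palette. By (a), a hole's new color lies in its list and was held by no neighbor except possibly its donor. So no node whose color changes conflicts with a node whose color stays.

Within a cabal, the new colors are pairwise distinct by the definition of usable. Between cabals, two donors do not conflict because their proposals are safe. A hole and a donor do not conflict by (b), and two holes do not conflict by (c). ∎

**Lemma 5.2.** *Assume $(\mathrm I_i)$, and let $K$ have $f'\ge1$ active holes. W.h.p., for every $Y\subseteq D_K$ with $|Y|<f'$, at least $D/g^6$ donors are usable after $Y$.*

*Proof.* Let $H$ be the set of holes of $K$, let $f=|H|$, and put $m=\max\{t_i,t_j\}$. Every donor $u$ satisfies
$$s_u+f-f'\ge m/g^2 .\tag{8}$$
Indeed, if $j\le i$, then $m=t_j$ and Lemma 3.7 applies. If $j>i$, then $m=t_i$ and $f-f'=t_i/g$.

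First reveal the proposals of the later cabals. Let $\beta_u$ count the neighbors of $u$ in these cabals that propose. The donors of $K$ and of all later cabals lie in $V_j$. By Lemma 3.2, $\sum_{u\in D_K}\beta_u$ is a sum of independent variables in $[0,t_j]$, one for each later donor, and its mean is at most $Dt_j/g^3$. So w.h.p. it is at most $2Dt_j/g^3$. Condition on such an outcome.

Now fix $Y$ and reveal its proposals. Call a donor $u$ *typical* if $\varphi(u)\notin\Phi(Y)$ and
$$|(H\cup Y)\setminus N(u)|+\beta_u\le\frac m{2g^2}.\tag{9}$$
The set $H\cup Y$ has at most $4t_i$ nodes, and each is non-adjacent to at most $t_0$ donors. So the left side of (9), summed over $u\in D_K$, is at most $m(4t_0+2D/g^3)$. Therefore at most $8g^2t_0+4D/g$ donors violate (9). At most $|\Phi(Y)|\le4t_0$ donors have their color in $\Phi(Y)$. Hence at least $D/2$ donors are typical, and none of them is in $Y$.

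Let $u$ be typical. The current coloring extends the one from Step 2, so $u$ can choose among at least $s_u-1+|H\cap N(u)|$ proposals. Call a choice *spoiled* if it lies in $\Phi(Y)$ or would be unsafe. The current color of a neighbor of $u$ is never a choice. So the number of spoiled choices is at most
$$|Y|+|Y\setminus N(u)|+\beta_u\le3m .$$
By $|Y|\le f'-1$, (8) and (9), the number of unspoiled choices is at least
$$s_u-1+f-|Y|-|(H\cup Y)\setminus N(u)|-\beta_u\ \ge\ \frac m{2g^2}.$$
Thus at least a $1/(7g^2)$ fraction of the choices is unspoiled, and $u$ is usable with probability at least $1/(7g^5)$.

These events are independent over the typical donors. So at least $D/(28g^5)\ge D/g^6$ of them are usable, except with probability $\exp(-\Omega(g^9t_0))$. There are at most $(eD/(2t_0))^{2t_0}=\exp(O(t_0\log g))$ sets $Y$, and a union bound finishes the proof. ∎

**Lemma 5.3.** *Assume $(\mathrm I_i)$. Let $Z$ be a set of at most $2t_i$ active holes, possibly from different cabals, fixed before the proposals are made. W.h.p., fewer than $t_{i+1}$ holes of $Z$ stay unmatched.*

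*Proof.* Fix proposals for which Lemma 5.2 holds in all cabals. We first bound the number of donors blocked for an active hole $v\in K$.

By Lemma 3.7, $O(\ell)$ donors have a color outside $\Psi_0(v)$. Any other donor blocked by (a) or (b) has a color of one of two kinds:

- a color held or proposed by one of the at most $t_0$ external neighbors of $v$;
- a color held by a node of $S_K$ that Algorithm 2 did not color, or that has already served as a donor. There are $O(\ell)+t_0$ such nodes.

Donors have distinct colors, so (a) and (b) block $O(t_0)$ of them.

By $(\mathrm I_i)$, condition (c) holds for each donor independently with probability at most $2t_ixq$. Since $t_ix\le3gt_0$, it holds for at most $12g^7t_0$ donors in expectation. So w.h.p. at most $25g^7t_0$ donors are blocked for $v$ in total. Call $v$ *regular* in that case.

Reveal the tickets cabal by cabal, in order, and within a cabal by identifier. Just before the tickets of $v$ are revealed, both the donors blocked for $v$ and the set $Y$ at its turn are determined. A ticket contains the color of a donor usable after $Y$ with probability at least $1-(1-q)^{D/g^6}\ge1-e^{-2}$. If $v$ is regular, a ticket fails to be clean with probability at most $25g^7t_0q=50/g$. Each ticket therefore suffices to match $v$ with probability at least $1/2$.

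It follows that, given the past, $v$ is regular and unmatched with probability at most $2^{-x}$. If $x=B$, all active holes are matched w.h.p. Otherwise $xt_{i+1}=3t_0$. Then the probability that at least $t_{i+1}$ holes of $Z$ are regular and unmatched is at most $2^{|Z|}\,2^{-3t_0}\le2^{-t_0}$. ∎

**Proof of Lemma 3.8.** Let $i<J$ and assume $(\mathrm I_i)$. After iteration $i$, a cabal retains at most $t_{i+1}$ idle holes. By Lemma 5.3, it retains fewer than $t_{i+1}$ active ones.

Now consider a hole $v$ and the holes adjacent to it in earlier cabals. By Lemma 5.3, fewer than $t_{i+1}$ of the active ones remain. If one of them is idle, its cabal has level at least $i+1$, and then so does the later cabal of $v$. In that case, $v$ and all these idle neighbors lie in $V_{i+1}$. By Lemma 3.2, there are at most $t_{i+1}$ of them. This proves $(\mathrm I_{i+1})$ w.h.p.

In iteration $J$, no hole is idle and $t_{J+1}<1$. By Lemma 5.3, w.h.p. no hole remains. The coloring is proper by Lemma 5.1. ∎

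## References

- [AA20] N. Alon, S. Assadi. Palette sparsification beyond $(\Delta+1)$ vertex coloring. APPROX/RANDOM 2020.
- [BEPS16] L. Barenboim, M. Elkin, S. Pettie, J. Schneider. The locality of distributed symmetry breaking. J. ACM, 2016.
- [CLP20] Y.-J. Chang, W. Li, S. Pettie. Distributed $(\Delta+1)$-coloring via ultrafast graph shattering. SIAM J. Comput., 2020.
- [DGH+26] P. Davies-Peck, M. Ghaffari, M. M. Halldórsson, Y. Maus, A. Nolin. Robust shattering arguments. arXiv:2606.27847.
- [EPS15] M. Elkin, S. Pettie, H.-H. Su. $(2\Delta-1)$-edge-coloring is much easier than maximal matching in the distributed setting. SODA 2015.
- [FGH+23] M. Flin, M. Ghaffari, M. M. Halldórsson, F. Kuhn, A. Nolin. Coloring fast with broadcasts. arXiv:2304.09844.
- [FHN23] M. Flin, M. M. Halldórsson, A. Nolin. Fast coloring despite congested relays. arXiv:2308.01359.
- [FHN24] M. Flin, M. M. Halldórsson, A. Nolin. Decentralized distributed graph coloring: cluster graphs. arXiv:2405.07725.
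- [FK84] M. Fredman, J. Komlós. On the size of separating systems and families of perfect hash functions. SIAM J. Algebraic Discrete Methods, 1984.
- [GG24] M. Ghaffari, C. Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. FOCS 2024.
- [GGR21] M. Ghaffari, C. Grunau, V. Rozhoň. Improved deterministic network decomposition. SODA 2021.
- [GK21] M. Ghaffari, F. Kuhn. Deterministic distributed vertex coloring: simpler, faster, and without network decomposition. FOCS 2021.
- [HKMT21] M. M. Halldórsson, F. Kuhn, Y. Maus, T. Tonoyan. Efficient randomized distributed coloring in CONGEST. STOC 2021.
- [HKNT22] M. M. Halldórsson, F. Kuhn, A. Nolin, T. Tonoyan. Near-optimal distributed degree+1 coloring. STOC 2022; arXiv:2112.00604.
- [HMK+06] T. Ho, M. Médard, R. Koetter, D. Karger, M. Effros, J. Shi, B. Leong. A random linear network coding approach to multicast. IEEE Trans. Inf. Theory, 2006.
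- [HN23] M. M. Halldórsson, A. Nolin. Superfast coloring in CONGEST via efficient color sampling. Theor. Comput. Sci., 2023.
- [HNT22] M. M. Halldórsson, A. Nolin, T. Tonoyan. Overcoming congestion in distributed coloring. PODC 2022.
- [HSS18] D. Harris, J. Schneider, H.-H. Su. Distributed $(\Delta+1)$-coloring in sublogarithmic rounds. J. ACM, 2018.
- [LK10] P. Li, A. C. König. b-bit minwise hashing. WWW 2010.
- [New91] I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.
- [Ree98] B. Reed. $\omega$, $\Delta$, and $\chi$. J. Graph Theory, 1998.
- [SW10] J. Schneider, R. Wattenhofer. A new technique for distributed symmetry breaking. PODC 2010.

## A Communication Tools

**Proof of Lemma 2.1.** Counting graphs, identifiers and lists, there are at most $2^{n^a}$ instances for some constant $a$. Let $\eta=n^{-c}$ bound the failure probability, where exceeding the round or message bound counts as failure.

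Draw a table of $M=\lceil n^{a+2}/\eta^2\rceil$ independent tapes. Each node picks a uniform index in $[M]$ and uses that entry as its tape. The index has $O(\log n)$ bits and serves as the reference.

Fix an instance, and let $f$ be the failure probability over the indices, as a function of the table. Distinct indices give independent tapes, so $\mathbb E f\le\eta+n^2/M\le2\eta$. Changing one entry changes $f$ by at most $n/M$. McDiarmid's inequality gives
$$\Pr(f>3\eta)\le\exp(-2\eta^2M/n^2)<2^{-n^a}.$$
Hence some table has $f\le3\eta$ on all instances. Every node finds the lexicographically first such table without communication. ∎

**Proof of Lemma 2.3.** We estimate $\rho$ by one-bit minwise hashing [LK10]. Every node and every dummy element gets a random rank and a random bit. Node $v$ reads these from its own and its neighbors' tapes, and broadcasts the bit of the lowest-ranked element of $\bar N(v)$. The bits sent by $u$ and $v$ differ with probability $\rho(u,v)/2$. With $O(\log n)$ parallel repetitions, w.h.p. both ends of every edge obtain the same estimate of $\rho$, accurate to within $\varepsilon/2$.

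Call two neighbors *buddies* if their estimate is at most $3\varepsilon/2$. Neighbors with $\rho\le\varepsilon$ are buddies, and buddies have $\rho\le2\varepsilon$. Call $v$ a *core* if it has at least $(1-\varepsilon)p_v$ buddies. The almost-cliques are the connected components formed by the buddy edges with at least one core endpoint. All other nodes are sparse, so part 2 holds.

For distinct $u,v$, note that $|N(u)\cap N(v)|\ge(1-\rho(u,v))\max\{p_u,p_v\}$. Two distinct cores within four buddy steps have $\rho\le8\varepsilon$, and therefore have a common buddy. Along a path in a component, consecutive cores are at most two steps apart. By induction, any two cores of a component are at most two steps apart. So components have diameter at most 4, and flooding finds their leaders.

Fix a core $y\in K$, and let $Q\subseteq K$ be its set of buddies. Each $v\in K$ has $\rho(v,y)\le6\varepsilon$. So $|N(v)\cap Q|\ge(1-7\varepsilon)p_y$ and $p_v\le p_y/(1-6\varepsilon)$. Counting edges at $Q$ gives
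$$|K|(1-7\varepsilon)p_y\le\sum_{u\in Q}d(u)\le\frac{p_y^2}{1-2\varepsilon}.$$
Thus $\max\{|K|,p_v\}\le p_y/(1-9\varepsilon)$, and part 1 follows. ∎

**Proof of Lemma 2.4.** The leader of $K$ floods its list size $p$. Each node of $K$ joins one of $\lfloor p/B\rfloor$ groups uniformly at random. By (2) and Chernoff bounds, w.h.p. every group has at most $2B$ nodes, and any two nodes of $K$ have at least $B/2$ common neighbors in every group. All groups now work in parallel.

*Numbering a group $T$.* Let $r$ be the node of $T$ with the smallest identifier. Each $v\in T$ announces a parent in $T\cap N(v)\cap N(r)$. Each $u\in T\cap N(r)$ broadcasts its number of children and, if it has any, a perfect hash for their identifiers.

The node $r$ broadcasts a perfect hash for $T\cap N(r)$, followed by the numbers of children in hash order, written in unary. This takes $O(B)$ bits. Each parent computes and broadcasts the sum of the numbers that precede its own. Each child adds its hash value to this sum. The result is a bijection from $T$ to $[|T|]$.

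*Delivering the messages of $T$.* View the messages as elements of a field of sufficiently large size $\mathrm{poly}(n)$. Handle $T$ in four batches of at most $B/2$ nodes. Each node of the batch broadcasts its number $j$ and its message $m_j$. Each $u\in T$ then broadcasts:

- a bitmap of the set $Z_u$ of numbers it heard from the batch;
- a uniform field element $\alpha_u$;
- the sum $\sum_{j\in Z_u}\alpha_u^{\,j}m_j$.

Fix a receiver $v\in K$. Each sender $j$ has at least $B/2$ common neighbors with $v$ in $T$. So we can greedily choose distinct such neighbors $u_j$, one per sender. Their sums form a square linear system in the $m_j$, and $v$ knows its coefficients.

In the determinant of this system, different permutations give different monomials in the $\alpha_{u_j}$, and the diagonal monomial is present. The determinant is thus a nonzero polynomial of degree at most $B^2$. By the Schwartz–Zippel lemma, it does not vanish w.h.p. So the equations that $v$ receives determine all messages of the batch. ∎

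## B Multi-Color Trial

**Proof of Lemma 2.5.** We follow the scheme of [SW10], with priorities as in [CLP20]. Let $r_v=|\Psi(v)|-|N(v)\cap H|$ at the start. The palette of $v$ always keeps at least $r_v$ colors. Order $H$ by decreasing $r_v$, breaking ties by identifier.

We maintain a common value $x\le B$ such that each $v\in H$ has at most $r_v/x$ earlier uncolored neighbors in $H$. Initially, $x=\min\{\alpha,1\}$.

In one step, each uncolored $v\in H$ *claims* every color of $U$ independently with probability $x/(4r_v)$. Its neighbors read the claims from its tape. The node adopts a color of its palette that it claims and no earlier neighbor claims, if there is one. The coloring stays proper.

An earlier neighbor $u$ has $r_u\ge r_v$. So each color is claimed by some earlier neighbor of $v$ with probability at most $1/4$, independently over the colors. W.h.p., at least $r_v/2$ colors of $\Psi(v)$ escape these claims. Reveal the claims in the order of the nodes. Given the past, the probability that so many colors escape and $v$ still fails is at most $e^{-x/8}$.

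Up to a negligible event, the number of earlier neighbors of $v$ that stay uncolored is therefore dominated by a binomial variable with mean at most $e^{-x/8}r_v/x$. Let $y=\min\{e^{x/32},\sqrt g\}$. We claim that w.h.p. this number is at most $r_v/(xy)$.

If $x<32$, this threshold exceeds the bound on the mean by a constant factor greater than 1. A Chernoff bound gives failure probability $e^{-\Omega(\ell)}$. If $x\ge32$, the failure probability is at most
$$\big(e\,y\,e^{-x/8}\big)^{r_v/(xy)}\le e^{-r_v/(16y)}\le e^{-\sqrt g\,\log n/16}.$$

So we may replace $x$ by $\min\{xy,B\}$. There are $O(\log^* n)$ steps with $y=e^{x/32}$ and $O(J)$ steps with $y=\sqrt g$ before $x$ reaches $B$. One further step colors all remaining nodes w.h.p. ∎
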